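\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mr}{minrank}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ord}{ord}

\title{The Cost of Field-Size Independence in Groupcast Index Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index codes built from cliques and cycles use the same integer coefficients over every field, at the transmitter and at the receivers. We ask how much length this property can cost. Suppose that a groupcast index coding problem has a scalar linear code of length $r$ over each field separately. We show that its shortest field-independent code has worst-case length $2^{\Theta(r)}$. For codes that are linear modulo a fixed integer $N$, the worst-case length is $\Theta(r^{\tau})$, where $\tau$ is the least positive integer such that every prime power $p^t$ dividing $N$ also divides $(p\tau)!$. We also construct problems with $K$ messages that need only $K^{o(1)}$ transmissions over every field, but $K^{1-o(1)}$ transmissions with any field-independent code. These lower bounds hold for explicit undirected graphs and for vector codes of every block length. In contrast, if the receivers may adapt to the field, then one integer encoder of length $2r$ serves all fields, and the factor two is best possible.
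\end{abstract}

\section{Introduction}
\label{sec:intro}
In a groupcast index coding problem $\cH$ \cite{BK,BBJK}, a transmitter holds messages $x_1,\ldots,x_K$ and broadcasts to receivers $R_1,\ldots,R_m$. We may assume that $R_i$ wants a single message $x_{\omega(i)}$. It already knows the messages indexed by a set $\cK_i$ not containing $\omega(i)$. The remaining indices form its \emph{interference} $\cI_i=[1:K]\setminus(\cK_i\cup\{\omega(i)\})$. When each message is wanted by exactly one receiver, the problem is described by a side-information graph $G$, with an edge from $u$ to $v$ if the receiver wanting $x_u$ knows $x_v$.

Let $\Lambda$ be a commutative ring. An $m\times K$ matrix $A$ over $\Lambda$ \emph{fits} $\cH$ if $A(i,\omega(i))=1$ and $A(i,j)=0$ for all $i$ and all $j\in\cI_i$. A factorization $A=DL$ in which $L$ has $\ell$ rows gives a code of length $\ell$. The transmitter sends $Lx$, and $R_i$ computes
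\begin{equation}
\label{eq:decode}
x_{\omega(i)}=(DLx)_i-\sum_{j\in\cK_i}A(i,j)x_j .
\end{equation}
The least such $\ell$ is denoted by $\mr_\Lambda(\cH)$. Over a field this is the usual minrank \cite{Haemers,BBJK,DSC}. We write $\Z_N$ for the integers modulo $N$.

Vaddi and Rajan \cite{VR} construct groupcast index codes by passing to a unicast problem, contracting cliques and covering the result by cycles. They stress that their codes, unlike partition multicast codes \cite{TDN}, are available over every finite field. Indeed, with suitable signs, all their encoding and decoding steps are additions and subtractions that make no reference to the field. The following definition isolates this property.

\begin{definition}
A \emph{field-independent code} for $\cH$ is a pair of integer matrices $(D,L)$ such that $DL$ fits $\cH$ over every finite field.
\end{definition}

An integer divisible by every prime is zero, so the shortest field-independent code has length $\mr_\Z(\cH)$. This is at least the optimal length over the least favorable field,
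\[
\mu(\cH)=\max_{\F}\ \mr_\F(\cH),
\]
where $\F$ ranges over all fields. We ask whether an unfavorable field is the only obstruction: \emph{if a problem has a short code over each field, must it have one short code for all fields?} To measure this, define
\[
\Phi_\Lambda(r)=\max\{\mr_\Lambda(\cH):\ \mu(\cH)\le r\}.
\]

The closest earlier work compares one field with another. Given two finite fields of distinct characteristics, Lubetzky and Stav \cite[Prop.~2.2]{LS} constructed $K$-vertex graphs with minrank $\exp(O(\sqrt{\log K\log\log K}))$ over the first and $K^{1-o(1)}$ over the second. Those graphs have no short field-independent code, but the reason is that $\mu$ is large. No lower bound on minrank over a field can separate $\mr_\Z$ from $\mu$.

For rings, Connelly and Zeger \cite{CZ} proved that the linear rate region of a network over a finite ring is contained in its linear rate region over any finite field whose characteristic divides the size of the ring. This shows that $\Z_N$ gains nothing over such fields, but does not say how much it can lose. Schemes with fixed integer coefficients also appear in black-box secret sharing, where Cramer and Fehr \cite{CF} showed that a logarithmic expansion suffices for threshold structures. We are not aware of an earlier separation between $\mr_\Z$ and $\mu$.

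Our constructions use the polynomial method of Frankl and Wilson \cite{FW}, which was applied to Shannon capacity and minrank in \cite{Alon,LS,Haviv}. Obtaining a graph from low-degree polynomials on the Boolean cube is an idea of Grolmusz \cite{Grolmusz}. Gopalan \cite{Gopalan} developed it further and also used prime-power moduli. What we add are graphs that have low-degree representations in \emph{all} characteristics, together with a lower-bound certificate modulo a higher power of one prime.

\subsection{Contributions}
For a prime power $p^t$ with $t\ge1$, put
\[
\tau(p^t)=\min\{d\ge1:\ p^t\mid (pd)!\}.
\]
For $N\ge2$, let $\tau(N)$ be the maximum of $\tau(p^t)$ over the prime powers dividing $N$. We prove the following.
\begin{itemize}
\item For every fixed $N$, $\Phi_{\Z_N}(r)=\Theta(r^{\tau(N)})$ (Theorem~\ref{thm:modN}).
\item $\Phi_\Z(r)=2^{\Theta(r)}$. Moreover, there are graphs with $\mu=O(\log K)$ and $\mr_\Z\ge K^{1/4-\epsilon}$ (Theorem~\ref{thm:exp}).
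\item There are graphs with $\mu\le\exp(O(\sqrt{\log K\log\log K}))$ and $\mr_\Z\ge K^{1-\epsilon}$ (Theorem~\ref{thm:max}). Thus a nearly linear gap, known from \cite{LS} between two fields, also occurs between the integers and all fields at once.
\item If only the transmitter has to be field independent, then length $2\mu$ suffices, and the constant $2$ cannot be reduced (Theorem~\ref{thm:two}).
\end{itemize}
The lower bounds in the first three items hold for vector codes of any block length. All upper bounds hold for groupcast problems, and all lower bounds use undirected graphs.

Section~\ref{sec:prop} gives general bounds over $\Z$ and $\Z_N$. Section~\ref{sec:constr} contains the two constructions. Section~\ref{sec:two} treats receivers that adapt to the field, and Section~\ref{sec:concl} lists the remaining questions.

\section{Properties of minrank over $\Z$ and $\Z_N$}
\label{sec:prop}
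A linear encoder over $\Lambda$ with block length $b$ is a matrix $L=[L_1\ \cdots\ L_K]$ with blocks $L_j\in\Lambda^{\ell\times b}$. It maps messages $x_j\in\Lambda^b$ to $\sum_jL_jx_j$, and its \emph{rate} is $\ell/b$. It is \emph{valid} if each receiver can recover its message from the broadcast and its side-information by some function, linear or not. Let $\lambda_N(\cH)$ be the infimum of the rates of valid linear encoders over $\Z_N$. Then
\begin{equation}
\label{eq:chain}
\lambda_N(\cH)\le\mr_{\Z_N}(\cH)\le\mr_\Z(\cH).
\end{equation}
A field-independent vector code can also be reduced modulo $N$, so its rate is at least $\lambda_N(\cH)$ for every $N$.

We write $\ord_p(a)$ for the exponent of the prime $p$ in a nonzero integer $a$. If $t=\ord_p(N)\ge1$, then $\Z_{p^t}$ is a direct factor of $\Z_N$, and hence $\lambda_N\ge\lambda_{p^t}$.

The first two lemmas are standard linear algebra. They show that field independence is the same as independence of the alphabet size.

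\begin{lemma}
\label{lem:dec}
Let $\Lambda$ be a field or $\Z_N$. An encoder $L$ over $\Lambda$ is valid if and only if there are matrices $D_i\in\Lambda^{b\times\ell}$ with $D_iL_{\omega(i)}=I_b$ and $D_iL_j=0$ for all $j\in\cI_i$.
\end{lemma}
\begin{proof}
Such matrices give decoders as in \eqref{eq:decode}. Conversely, let $X_i$ be the module of message vectors that vanish on $\cK_i$. If $L$ is valid, then $Lx\mapsto x_{\omega(i)}$ is a well-defined homomorphism from $LX_i\subseteq\Lambda^\ell$ to $\Lambda^b$. It extends to $\Lambda^\ell$. This is clear over a field. Over $\Z_N$ it holds because a character of a subgroup of $\Z_N^\ell$ extends to the whole group, and the extension takes values in the $N$th roots of unity. Let $D_i$ be the matrix of the extension.
\end{proof}

\begin{lemma}
\label{lem:equiv}
An integer $\ell\times K$ matrix $L$ is the encoder of a field-independent code if and only if it is valid over $\Z_N$ for every $N\ge2$.
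\end{lemma}
\begin{proof}
If $DL$ fits $\cH$ over $\Z$, then \eqref{eq:decode} holds in every abelian group. Conversely, the condition that $DL$ fits $\cH$ is a system of integer linear equations in the entries of $D$. By Lemma~\ref{lem:dec} it is solvable modulo every $N$. Its Smith normal form then shows that it is solvable over $\Z$.
\end{proof}

We next give two upper bounds. The first is the familiar way of obtaining a clique cover from a binary code. The second uses a falling-factorial polynomial of the kind studied by Kempner \cite{Kempner}.

\begin{lemma}
\label{lem:upZ}
If $\mr_{\F_2}(\cH)\le r$, then $\mr_\Z(\cH)\le 2^r-1$.
\end{lemma}
\begin{proof}
Let $DL$ fit $\cH$ over $\F_2$, where $L$ has $r$ rows. For each nonzero $c\in\F_2^r$, transmit the sum of the messages $x_j$ with $L_j=c$. The column $L_{\omega(i)}$ is nonzero. If $j\ne\omega(i)$ and $L_j=L_{\omega(i)}$, then $(DL)(i,j)=1$, so $j\in\cK_i$. Thus $R_i$ decodes by subtracting known messages from one sum.
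\end{proof}

\begin{lemma}
\label{lem:upN}
If $\mr_{\F_p}(\cH)\le r$ for every prime $p\mid N$, then
\[
\mr_{\Z_N}(\cH)\le\binom{r+\tau(N)}{\tau(N)}-1 .
\]
\end{lemma}
\begin{proof}
Codes for the prime-power factors of $N$ can be padded to a common length and combined by the Chinese remainder theorem. So let $N=p^t$ and $d=\tau(p^t)$. Choose integer matrices $D$ and $L$, with $r$ rows in $L$, such that $A=DL$ fits $\cH$ modulo $p$. Put
\[
P(w)=w(w-p)(w-2p)\cdots(w-(d-1)p).
\]
If $w\equiv1\pmod p$, then $P(w)$ is a unit modulo $p^t$. If $w=pc$, then $P(w)=p^d\,d!\binom cd$. This is divisible by $p^t$, because $\ord_p(p^dd!)=\ord_p((pd)!)\ge t$. Hence the matrix with entries $P(A(i,j))$ fits $\cH$ over $\Z_{p^t}$ once each row is multiplied by a suitable unit.

For fixed $i$, the entry $P(A(i,j))$ is an integer polynomial in the $r$ entries of the column $L_j$. It has degree at most $d$ and no constant term. The $\binom{r+d}{d}-1$ monomials of degrees $1,\ldots,d$, evaluated at the columns of $L$, therefore form the rows of an encoder.
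\end{proof}

Over a field, the minranks of a $K$-vertex graph and its complement have product at least $K$ \cite[Remark~2.2]{Peeters}, \cite[Claim~2.5]{LS}. The next lemma adapts that argument to $\Z_{p^t}$. Its diagonal entries are allowed to be zero divisors, and this is what lets the bound exceed $\mu$.

\begin{lemma}
\label{lem:low}
Let $G$ be a side-information graph with $K$ vertices, and let $B$ be a $K\times K$ integer matrix of rank at most $\rho$ over $\Q$. Suppose that $B(u,u)\not\equiv0\pmod{p^t}$ for every vertex $u$, and $B(u,v)\equiv0\pmod{p^t}$ for every edge $(u,v)$. Then $\lambda_{p^t}(G)\ge K/\rho$.
\end{lemma}
\begin{proof}
The rows of $B$ generate a free abelian group of rank at most $\rho$. Hence $B(u,v)=\alpha_u\beta_v$ for integer row vectors $\alpha_u$ and column vectors $\beta_v$ of length $\rho$.

Take a valid encoder over $\Z_{p^t}$ with $\ell$ rows and block length $b$, and let $D_u$ be as in Lemma~\ref{lem:dec}. Over $\Z_{p^t}$ we have
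\[
(\alpha_u\otimes D_u)(\beta_v\otimes L_v)=B(u,v)\,D_uL_v .
\]
For $u\ne v$ this is zero, since either $(u,v)$ is an edge or $D_uL_v=0$. For $u=v$ it equals $B(u,u)I_b$. So a $bK\times bK$ diagonal matrix $\Delta$ with nonzero diagonal entries factors through $\Z_{p^t}^{\rho\ell}$.

The image of $\Delta$ is a direct sum of $bK$ nontrivial cyclic $p$-groups, so it has $p^{bK}$ elements killed by $p$. By the factorization, it lies in an abelian $p$-group generated by $\rho\ell$ elements. Such a group has at most $p^{\rho\ell}$ elements killed by $p$. Therefore $bK\le\rho\ell$.
\end{proof}

\section{Construction of problems with short codes over every field}
\label{sec:constr}

\subsection{Graphs defined by difference patterns}
For $u,v\in[1:n]^k$, let $\delta(u,v)\in\{0,1\}^k$ have a one exactly in the positions where $u$ and $v$ differ. The Hamming weight of a binary vector $z$ is denoted by $|z|$.

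\begin{definition}
For $S\subseteq\{0,1\}^k\setminus\{0\}$, the undirected graph $G(S,n)$ has vertex set $[1:n]^k$. Distinct vertices $u$ and $v$ are adjacent if and only if $\delta(u,v)\notin S$.
\end{definition}

Thus $S$ is the set of interfering patterns. The \emph{degree} of a field-valued function on $\{0,1\}^k$ is the degree of its unique multilinear polynomial. For an integer-valued function, the degree is taken over $\Q$.

\begin{lemma}
\label{lem:lift}
Let $G=G(S,n)$ and $0\le d\le k$.
\begin{itemize}
\item[(a)] Suppose that $f:\{0,1\}^k\to\F$ has degree at most $d$, vanishes on $S$, and has $f(0)=1$. Then $\mr_\F(G)\le\binom kd n^d$.
\item[(b)] Suppose that $g:\{0,1\}^k\to\Z$ has degree at most $d$, is divisible by $p^t$ outside $S\cup\{0\}$, and has $p^t\nmid g(0)$. Then $\lambda_{p^t}(G)\ge n^{k-d}/\binom kd$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\phi$ be a function of degree at most $d$ over some field. For fixed $u$, the map $v\mapsto\phi(\delta(u,v))$ is a sum of functions, each depending on at most $d$ coordinates of $v$. It therefore lies in the span of the indicators of the sets obtained by fixing $d$ coordinates of $v$. There are $\binom kdn^d$ such indicators, and they do not depend on $u$. So the matrix with entries $\phi(\delta(u,v))$ has rank at most $\binom kdn^d$.

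For $\phi=f$ this matrix fits $G$, which gives (a). For $\phi=g$ it satisfies the hypotheses of Lemma~\ref{lem:low} with $K=n^k$, which gives (b).
\end{proof}

Both constructions use the polynomial
\[
U_s(w)=\sum_{i=0}^{s-1}(-1)^i\binom wi ,
\]
which has degree $s-1$. By the binomial theorem,
\begin{equation}
\label{eq:Uexact}
U_s(0)=1,\qquad U_s(1)=\cdots=U_s(s-1)=0 .
\end{equation}
Let $s$ be a power of a prime $p$. By Lucas' theorem, for $i<s$ the residue of $\binom wi$ modulo $p$ depends only on $w$ modulo $s$. Hence, for integers $w\ge0$,
\begin{equation}
\label{eq:Umod}
U_s(w)\equiv\one[\,s\mid w\,]\pmod p ,
\end{equation}
where $\one[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

\subsection{The worst-case length in terms of $\mu$}
The first construction imposes two conditions on an interfering pair. One of them cancels the interference whenever $p$ is invertible, and the other cancels it whenever $p=0$. Every field falls under one of these cases, but $\Z_{p^t}$ with $t\ge2$ does not.

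\medskip
\noindent{\bf Construction A}

\noindent{\it Step 1:} Fix a prime power $p^t$ and an integer $n\ge1$. Put $\tau=\tau(p^t)$, and let $q$ be the least of $1,p,p^2,\ldots$ with $q\ge\tau$.

\noindent{\it Step 2:} Put $k_1=q+\tau-1$, $k_2=p(\tau-1)+1$ and $k=k_1+k_2$. Write patterns as $(y,z)\in\{0,1\}^{k_1}\times\{0,1\}^{k_2}$.

\noindent{\it Step 3:} Output $G(S,n)$, where
\[
S=\{(y,z):\ |y|=q\ \text{ and }\ |z|\equiv1\ (\mathrm{mod}\ p)\}.
\]

\begin{theorem}
\label{thm:A}
The graph $G$ of Construction A satisfies
\[
\mu(G)\le n\max(k_1,k_2),\qquad \lambda_{p^t}(G)\ge n^{\tau}\Big/\binom k\tau .
\]
\end{theorem}
\begin{proof}
In characteristic $p$, take $f=1-|z|$. In every other characteristic, take $f=1-|y|/q$. In both cases $f$ has degree one, vanishes on $S$ and equals $1$ at the origin. Each $f$ involves only one of the two groups of coordinates, so the proof of Lemma~\ref{lem:lift}(a) needs only $nk_2$ or $nk_1$ indicators. This gives the bound on $\mu$.

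For the lower bound, consider
\[
h_0(z)=\prod_{\substack{1\le j\le k_2\\ j\not\equiv1\ (\mathrm{mod}\ p)}}(|z|-j).
\]
Exactly $\tau$ integers in $[1:k_2]$ are congruent to $1$ modulo $p$, so $h_0$ has degree at most $k_2-\tau$. The multiples of $p$ in $[1:k_2]$ are $p,2p,\ldots,(\tau-1)p$. By the minimality of $\tau$,
\[
\ord_p(h_0(0))=\ord_p\big((p(\tau-1))!\big)\le t-1 .
\]
Multiply $h_0$ by a power of $p$ to obtain an integer-valued function $h$ such that $\gamma=h(0)$ has $\ord_p(\gamma)=t-1$. Define
\[
g(y,z)=\gamma\,U_q(|y|)\,\one[z=0]-\one[\,|y|=q\,]\,h(z).
\]
We check the hypotheses of Lemma~\ref{lem:lift}(b) with $d=k-\tau$.

The first term of $g$ has degree at most $(q-1)+k_2=k-\tau$. The second has degree at most $k_1+(k_2-\tau)=k-\tau$.

If $z\ne0$, the first term vanishes. The second also vanishes unless $|y|=q$ and $|z|\equiv1\pmod p$, that is, unless $(y,z)\in S$.

If $z=0$, then
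\[
g(y,0)=\gamma\big(U_q(|y|)-\one[\,|y|=q\,]\big).
\]
In particular $g(0,0)=\gamma$, which is not divisible by $p^t$. Since $k_1<2q$, the only positive multiple of $q$ that $|y|$ can equal is $q$. By \eqref{eq:Umod}, the bracket is therefore divisible by $p$ for every $y\neq0$, and so $p^t\mid g(y,0)$. Lemma~\ref{lem:lift}(b) now gives the stated bound.
\end{proof}

\begin{example}
\label{ex:Z4}
For $p^t=4$ we have $\tau=q=2$ and $k_1=k_2=3$. The messages are indexed by $[1:n]^6$. Two indices interfere if they differ in exactly two of the first three positions and in an odd number of the last three. Let $\sigma_{i,a}$ be the sum of the messages $x_v$ with $v_i=a$, and let $T=\sum_a\sigma_{1,a}$. In
\[
\sigma_{1,u_1}+\sigma_{2,u_2}+\sigma_{3,u_3}-T ,
\]
the message $x_u$ has coefficient $2$ and its interference has coefficient $0$. In
\[
\sigma_{4,u_4}+\sigma_{5,u_5}+\sigma_{6,u_6},
\]
the message $x_u$ has coefficient $3$ and its interference has coefficient $0$ or $2$. The first expression decodes in characteristic other than two, and the second decodes in characteristic two. So $3n$ transmissions suffice over every field. By Theorem~\ref{thm:A}, every linear code over $\Z_4$ has rate at least $n^2/15$.
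\end{example}

\begin{theorem}
\label{thm:modN}
Let $N\ge2$ and $\tau=\tau(N)$. Let $p\mid N$ be a prime such that $\tau(p^t)=\tau$ for $t=\ord_p(N)$. For every $r\ge1$,
\[
\Big(\frac{r}{50p^2\tau}\Big)^{\tau}\le\Phi_{\Z_N}(r)\le\binom{r+\tau}{\tau}-1 .
\]
The lower bound also holds for $\lambda_N(G)$, for some undirected graph $G$ with $\mu(G)\le r$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upN}. If $r<3p\tau$, the lower bound is less than $1$ and a single vertex suffices.

Otherwise use Construction A for $p^t$. Since $q<p\tau$, we have $k\le3p\tau\le r$. Take $n=\lfloor r/k\rfloor\ge r/(6p\tau)$. Then $\mu(G)\le r$. Using $\binom k\tau\le(ek/\tau)^\tau\le(3ep)^\tau$, Theorem~\ref{thm:A} gives
\[
\lambda_N(G)\ge\lambda_{p^t}(G)\ge\Big(\frac{r}{18e\,p^2\tau}\Big)^\tau .
\]
The claim follows from \eqref{eq:chain} and $18e<50$.
\end{proof}

Table~\ref{tab:tau} lists some values of the exponent. It equals one exactly when $N$ is squarefree.

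\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$N$ & $6$ & $4$ & $8$ & $9$ & $16$ & $27$ & $2^8$ & $2^{32}$ & $2^{64}$\\
\hline
$\tau(N)$ & $1$ & $2$ & $2$ & $2$ & $3$ & $3$ & $5$ & $17$ & $33$\\
\hline
\end{tabular}
\caption{The exponent in $\Phi_{\Z_N}(r)=\Theta(r^{\tau(N)})$.}
\label{tab:tau}
\end{table}

A field-independent code works modulo every $N$, so we may let the modulus grow with $r$.

\begin{theorem}
\label{thm:exp}
For every $r\ge40$,
\[
2^{r/80}\le\Phi_\Z(r)\le2^r-1 .
\]
Moreover, for each fixed $\epsilon\in(0,1/4)$ there are undirected graphs $G$ with arbitrarily large numbers $K$ of vertices such that
\[
\mu(G)=O(\log K),\quad \mr_\Z(G)\ge\lambda_{2^t}(G)\ge K^{1/4-\epsilon}
\]
for some $t=O(\log K)$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upZ}. Let $q$ be a power of two and put $t=\ord_2((2q)!)=2q-1$. Then $\tau(2^t)=q$, and Construction A has $k_1=k_2=2q-1$ and $K=n^{4q-2}$. Since $\binom{4q}{q}(1/4)^q(3/4)^{3q}\le1$, we have $\binom{4q-2}{q}\le(256/27)^q<10^q$. Theorem~\ref{thm:A} gives
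\[
\mu(G)\le2qn,\qquad\lambda_{2^t}(G)\ge(n/10)^q .
\]

For the first statement, take $n=20$ and choose $q$ with $r/80<q\le r/40$. Then $\mu(G)\le r$ and $\lambda_{2^t}(G)\ge2^{r/80}$.

For the second, fix $n$ with $n^{4\epsilon}\ge10$ and let $q$ grow. Then $q=\Theta(\log K)$, and $(n/10)^q\ge n^{(1-4\epsilon)q}\ge K^{1/4-\epsilon}$.
\end{proof}

The second statement compares two codes on the same alphabet of $t$-bit words. With XOR, $O(\log K)$ words suffice. With arithmetic modulo $2^t$, a linear code needs $K^{1/4-\epsilon}$ words.

\subsection{The worst-case gap in terms of $K$}
Every problem has a field-independent code of length $K$. The second construction shows that little more may be achievable, even when $\mu=K^{o(1)}$.

\medskip
\noindent{\bf Construction B}

\noindent{\it Step 1:} Fix an integer $a\ge3$ and a power of two $q\ge2$. Put $M=2^a$ and $k=Mq^2-1$.

\noindent{\it Step 2:} Output $G(S,q)$, where $S$ consists of the vectors $z\in\{0,1\}^k$ whose weight is divisible by $q$ but not by $Mq$.

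\begin{theorem}
\label{thm:max}
For every $\epsilon>0$ there are a constant $C$ and undirected graphs $G$ with arbitrarily large numbers $K$ of vertices such that
\[
\mu(G)\le\exp\big(C\sqrt{\log K\log\log K}\big)
\]
and, for some $t$ depending on $G$,
\[
\mr_\Z(G)\ge\lambda_{2^t}(G)\ge K^{1-\epsilon}.
\]
\end{theorem}
\begin{proof}
Let $G$ be given by Construction B, so that $K=q^k$. We first bound $\mu(G)$. In characteristic two, take $f(z)=U_{Mq}(|z|)$. By \eqref{eq:Umod}, it vanishes on $S$ modulo $2$. In every other characteristic, take
\[
f(z)=U_{Mq}(|z|/q).
\]
For $z\in S$, the number $|z|/q$ is an integer between $1$ and $Mq-1$, so $f(z)=0$ by \eqref{eq:Uexact}. Both functions have $f(0)=1$ and degree at most $Mq-1$ over $\Q$.

We must check that these functions can be reduced to the fields in question. The multilinear coefficients of a function are integer combinations of its values, so it is enough to examine the values. The first function is integer-valued. For the second, let $p$ be an odd prime, let $w,i\ge0$ be integers, and put $c=\ord_p(i!)$. Choose an integer $w'$ with $qw'\equiv w\pmod{p^c}$. In the ring $\Z[1/2]$,
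\[
\prod_{j=0}^{i-1}\Big(\frac wq-j\Big)\equiv\prod_{j=0}^{i-1}(w'-j)\equiv0\pmod{p^c}.
\]
So no odd prime divides the denominator of $\binom{w/q}{i}$. The second function therefore has coefficients in $\Z[1/2]$, as required. Lemma~\ref{lem:lift}(a) now gives
\begin{equation}
\label{eq:muB}
\mu(G)\le(kq)^{Mq-1}\le(Mq^3)^{Mq}.
\end{equation}

For the lower bound, put $t=(a+1)q$ and
\[
g(z)=U_q(|z|)^{t}\ \prod_{j=1}^{q-1}\left(\binom{|z|}{q}-\binom{Mqj}{q}\right).
\]
This function is integer-valued. Let $z\notin S\cup\{0\}$. If $q\nmid|z|$, then $U_q(|z|)$ is even by \eqref{eq:Umod}, so $2^t\mid g(z)$. Otherwise $|z|=Mqj$ with $1\le j\le q-1$, and $g(z)=0$.

To evaluate $g$ at the origin, note that $\binom{Mqj}{q}=Mj\binom{Mqj-1}{q-1}$. The last binomial coefficient is odd by Lucas' theorem. Hence
\[
\ord_2(g(0))=a(q-1)+\ord_2((q-1)!)<t .
\]

The degree of $g$ is at most
\[
d=t(q-1)+q(q-1)=(a+2)q(q-1).
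\]
Since $k\ge Mq(q-1)$, we have $d\le\eta k$, where $\eta=(a+2)/2^a<1$. Lemma~\ref{lem:lift}(b) gives
\[
\lambda_{2^t}(G)\ge q^{k-d}/2^k\ge K^{1-\eta-1/\log_2q}.
\]

Fix $a$ with $\eta\le\epsilon/2$ and let $q$ grow. The last bound is then at least $K^{1-\epsilon}$ for large $q$. Finally, $\log K=\Theta(q^2\log q)$ and $\log\log K=\Theta(\log q)$, while \eqref{eq:muB} gives $\log\mu(G)=O(q\log q)$. This proves the bound on $\mu(G)$.
\end{proof}

Letting $\epsilon$ tend to zero slowly gives graphs with $\mu=K^{o(1)}$ and $\mr_\Z=K^{1-o(1)}$.

\section{Codes in which only the transmitter is field independent}
\label{sec:two}
In Example~\ref{ex:Z4}, the $6n$ sums $\sigma_{i,a}$ form a valid encoder over every field. Only the decoding rule changes with the field. In this section we show that such an encoder always exists.

Let $\nu(\cH)$ be the least number of rows of an integer matrix $L$ that is a valid scalar encoder over every finite field. By Lemma~\ref{lem:dec}, $L$ is valid over a field exactly when
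\begin{equation}
\label{eq:span}
L_{\omega(i)}\notin\operatorname{span}\{L_j:j\in\cI_i\}\quad\text{for all }i .
\end{equation}
This is a condition on the ranks of finitely many submatrices of $L$. These ranks depend only on the characteristic, and for all but finitely many primes $p$ they are the same over $\F_p$ as over $\Q$. In particular, an integer encoder that is valid over every finite field is valid over every field.

\begin{lemma}
\label{lem:union}
If $G$ is the disjoint union of graphs $G_1$ and $G_2$, with no edges between them, then
\[
\nu(G)\ge\mr_{\F_2}(G_1)+\mr_\Q(G_2).
\]
\end{lemma}
\begin{proof}
Let $L=[L'\ L'']$ have $\ell$ rows and be valid over every field, with its columns split between $G_1$ and $G_2$. The matrix $L'$ is valid for $G_1$ over $\F_2$, so
\[
\rk_\Q(L')\ge\rk_{\F_2}(L')\ge\mr_{\F_2}(G_1).
\]
Let $W\subseteq\Q^\ell$ be the column space of $L'$. Every message of $G_1$ interferes at every receiver of $G_2$. So the images of the columns of $L''$ in $\Q^\ell/W$ satisfy \eqref{eq:span} for $G_2$. Therefore $\ell-\rk_\Q(L')\ge\mr_\Q(G_2)$.
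\end{proof}

The next lemma concerns a known graph, which Leung \emph{et al.} \cite{LMMOR} used to separate the Shannon capacity from its entanglement-assisted version. We include the short argument for the bounds that we need.

\begin{lemma}
\label{lem:E7}
For every $j\ge1$ there is an undirected graph $E_j$ with
\[
\mr_\Q(E_j)=\mu(E_j)=9^j,\qquad\mr_{\F_2}(E_j)\le8^j .
\]
\end{lemma}
\begin{proof}
The root system of type $\mathsf{E}_7$ has $63$ pairs of opposite roots. They can be partitioned into nine sets of seven mutually orthogonal pairs \cite[Sec.~3]{Ruuge}. Choose one root from each pair, and let $\Gamma$ be their Gram matrix. It has rank $7$, diagonal entries $2$, and other entries in $\{0,\pm1\}$.

Let the vertices of $E_j$ be the $j$-tuples of chosen roots. Two distinct tuples are adjacent if, in each position, their roots are equal or orthogonal. Products of the nine sets partition $E_j$ into $9^j$ cliques, so $\mu(E_j)\le9^j$.

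The matrix $\Gamma^{\otimes j}$ vanishes on the edges of $E_j$. If $A$ fits $E_j$ over $\Q$, then the entrywise product of $A$ and $\Gamma^{\otimes j}$ is $2^jI$. The rank of an entrywise product is at most the product of the ranks, so $\rk(A)\ge63^j/7^j=9^j$.

Finally, let $J$ be the $63\times63$ all-ones matrix. Modulo $2$, the matrix $(J+\Gamma)^{\otimes j}$ fits $E_j$ and has rank at most $8^j$.
\end{proof}

\begin{theorem}
\label{thm:two}
Every groupcast problem satisfies
\[
\mu(\cH)\le\nu(\cH)\le2\mu(\cH).
\]
For every $\epsilon>0$, there is an undirected graph $G$ with $\nu(G)\ge(2-\epsilon)\mu(G)$.
\end{theorem}
\begin{proof}
The first inequality follows from the discussion of \eqref{eq:span}. For the second, take an optimal encoder over $\Q$ and clear denominators. The resulting integer matrix has at most $\mu(\cH)$ rows, and it is valid over $\F_p$ for all primes $p$ outside a finite set $\mathcal P$. By the Chinese remainder theorem, there is another integer matrix with $\mu(\cH)$ rows that reduces to a valid encoder modulo each $p\in\mathcal P$. Stacking the two matrices gives an encoder that is valid over every field.

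For tightness, fix $j\ge1$ and a power of two $q$ with $4j\le q<8j$. Let $S=\{y\in\{0,1\}^{2q-1}:|y|=q\}$ and $G_0=G(S,8)$. Apply Lemma~\ref{lem:lift}(b) with $p^t=2$, $g=U_q(|y|)$ and $d=q-1$. This gives
\[
\mr_{\F_2}(G_0)\ge8^q\Big/\binom{2q-1}{q-1}\ge2^q\ge9^j .
\]
Over a field of characteristic other than two, Lemma~\ref{lem:lift}(a) with $f=1-|y|/q$ gives minrank at most $16q<128j$.

Deleting a vertex never increases a minrank. It lowers it by at most one, since the deleted message could be sent uncoded. Hence $G_0$ has an induced subgraph $G_1$ with $\mr_{\F_2}(G_1)=9^j$ and with minrank at most $128j$ in every characteristic other than two.

Let $G$ be the disjoint union of $G_1$ and $E_j$. Coding the two parts separately gives
\[
\mu(G)\le9^j+\max(8^j,128j).
\]
Lemmas~\ref{lem:union} and~\ref{lem:E7} give $\nu(G)\ge2\cdot9^j$. Thus $\nu(G)/\mu(G)$ tends to $2$ as $j$ grows.
\end{proof}

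\section{Conclusion and discussions}
\label{sec:concl}
For problems that have codes of length $r$ over every field, we determined the worst-case cost of three requirements. A common encoder for all fields costs a factor of two. Linearity modulo a fixed $N$ requires length $\Theta(r^{\tau(N)})$. A common encoder with common decoders requires length $2^{\Theta(r)}$. In particular, no refinement of the construction in \cite{VR} that keeps fixed integer coefficients at both ends can guarantee length polynomial in $\mu$, whatever its running time or block length.

Three questions remain open. First, we have not determined the constant in the exponent of $\Phi_\Z(r)$, and the value $1/80$ was not optimized. Second, we do not know whether $\mr_\Z\ge K^{1-\epsilon}$ is possible when $\mu$ is polylogarithmic in $K$. Third, the upper bound in Theorem~\ref{thm:two} uses a code over $\Q$. We do not know whether $\nu$ is within a constant factor of the largest minrank over finite fields alone. Theorems~\ref{thm:modN}--\ref{thm:max} remain true if $\mu$ is defined using finite fields only.

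\end{document}
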